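# Runge-Kutta Methods of Any Order with the Optimal Accelerated Rate for Unconstrained Convex Optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Chen and Li stated that A-stable Runge-Kutta discretizations of an ordinary differential equation (ODE) derived from the Bregman Lagrangian minimize sufficiently smooth strongly convex functions at the rate $O((1-C\mu/L)^NN^{-p})$. We modify the ODE by adjusting the damping and evaluating the gradient at a look-ahead point. For the modified ODE we prove the global rate $O((1-c\sqrt{\mu/L})^NN^{-p})$, for every $p\ge2$ and every Runge-Kutta method with positive weights. This class contains all Gauss, Radau and Lobatto methods. The ODE does not depend on the integrator, no higher derivatives are needed, and a version of the bound holds for nonsmooth objectives. For $p=2$, a fixed number of gradient evaluations per step suffices, so each of these methods has the optimal order of gradient complexity. We also show that the ODE has to be changed: for the original ODE, the stated rate fails on a one-dimensional quadratic.

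**INDEX TERMS** Implicit Runge-Kutta methods, acceleration, Lyapunov functions, convex optimization.

## I. INTRODUCTION

Large convex problems in learning, estimation and control are usually solved by first-order methods. For a $\mu$-strongly convex objective with $L$-Lipschitz gradient, gradient descent reduces the error by a factor $1-c\mu/L$ per step. Polyak's heavy-ball method [2] improves this to $1-c\sqrt{\mu/L}$ on quadratics, but not on the whole class [4]. Nesterov's method achieves the improved factor on the whole class, and this order is optimal [3].

Su *et al.* [5] and Wibisono *et al.* [6] described acceleration by second-order ODEs. This raised the question of whether a standard integrator, applied to a suitable ODE, is automatically an accelerated method. For explicit Runge-Kutta methods of order $q$ and convex objectives with bounded higher derivatives, J. Zhang *et al.* [7] obtained $O(N^{-2q/(q+1)})$. For quasi-strongly convex objectives with bounded higher derivatives, reference [8] obtained the complexity $O(\max\{\mathscr E_0,L/\mu\}^{(q+3)/(2q+2)}\log(1/\epsilon))$, where $\mathscr E_0$ is an initial energy, and asked whether convexity permits faster rates. Neither exponent is optimal for any finite $q$. For A-stable implicit methods, Chen and Li [1, Theorem 21] stated the rate $O((1-C\mu/L)^NN^{-p})$. Recently, Orvieto [9] came within a logarithm of the optimal order for the Verlet scheme on analytic objectives.

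Without higher smoothness, optimal rates are known for particular low-order schemes. These include Euler-type discretizations with a gradient correction [10], [11], [13]. The closest result is due to P. Zhang *et al.* [12], who showed that both the explicit and the semi-implicit Euler method accelerate on a corrected ODE. Pasechnyuk-Vilensky and Takáč [14] determined how much look-ahead a stationary momentum method needs. Specially designed proximal methods attain $O(N^{-p})$ for every $p$ [15], [16].

In this paper, we give one ODE on which every Runge-Kutta method with positive weights attains $O((1-c\sqrt{\mu/L})^NN^{-p})$. To our knowledge, this is the first optimal accelerated rate on smooth strongly convex functions for Runge-Kutta methods of arbitrary order. The proof uses no order conditions beyond consistency. Instead, we evaluate the objective at a running average of the stage points, weighted so that convexity acts as a discrete chain rule.

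Several ingredients come from earlier work. Look-ahead gradients appear in [11], [17], and their connection with averaging and Jensen's inequality appears in [18]. Time-scaled dynamics driven by a Moreau envelope are studied in [19]. Dampings that cover both the convex and the strongly convex case are used in [13], [20].

Section II introduces the ODE and the integrators. Section III proves the main theorem, using estimates established in Section IV. Section V analyzes the unmodified ODE and shows that the rate stated in [1] does not hold for it. Section VI discusses the limits of the results.

## II. PROBLEM FORMULATION AND PRELIMINARY

We study the problem

$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$

where $f:\mathbb R^d\to\mathbb R$ is convex and has a minimizer $x^*$. Throughout, $\mu\ge0$ is a known constant such that

$$f(y)\ge f(u)+\langle g,y-u\rangle+\tfrac\mu2\|y-u\|^2\qquad\text{for all }u,y\text{ and }g\in\partial f(u).$$

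Differentiability is assumed only where stated.

### A. THE BREGMAN LAGRANGIAN AND THE LOOK-AHEAD ODE

For $p\ge2$, the Euler-Lagrange equation of the Bregman Lagrangian used in [1], [7] is

$$\frac{d^2x}{d\tau^2}+\frac{2p+1}{\tau}\frac{dx}{d\tau}+p^2\tau^{p-2}\nabla f(x)=0,\qquad\tau\ge1.\tag{2}$$

Fix a scale $\eta>0$, put $t_0=3p$, and define

$$\lambda(t)=\eta\Big(\frac t{t_0}\Big)^{p-2},\quad\sigma=\frac1{10}\sqrt{\frac{\mu\lambda}{1+\mu\lambda}},\quad\alpha=\sqrt{\frac{p^2}{t^2}+\sigma^2},\quad\Gamma=2\alpha+\frac1t.\tag{3}$$

The substitution $\tau=\beta t$ with $\eta=p^2\beta^pt_0^{p-2}$ turns (2) into $\ddot x+\frac{2p+1}t\dot x+\lambda\nabla f(x)=0$. We replace this equation by

$$\dot x=v-\lambda g,\qquad\dot v=-\Gamma v-\lambda g,\qquad g\in\partial f(x+\dot x).\tag{4}$$

If $\mu=0$, then $\Gamma=(2p+1)/t$, as in (2).

The look-ahead point $u=x+\dot x$ satisfies $u+\lambda g=x+v$, so $u=\operatorname{prox}_{\lambda f}(x+v)$. Let $\mathcal P(t,y)=y-\operatorname{prox}_{\lambda(t)f}(y)$. Then (4) is the ODE with vector field

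$$\Phi(t,x,v)=\big(v-\mathcal P(t,x+v),\ -\Gamma v-\mathcal P(t,x+v)\big).\tag{5}$$

The proximal map is firmly nonexpansive, so both it and $\mathcal P(t,\cdot)$ are 1-Lipschitz. Moreover, $u=\operatorname{prox}_{\lambda'f}(u+\lambda'g)$ for every $\lambda'>0$ and $g\in\partial f(u)$. Hence

$$\|\mathcal P(t',y)-\mathcal P(t,y)\|\le|\lambda(t')/\lambda(t)-1|\,\|\mathcal P(t,y)\|.\tag{6}$$

### B. IMPLICIT RUNGE-KUTTA INTEGRATORS

An $s$-stage method is given by its tableau $A=(a_{ij})$, $b=(b_i)$. We put $c_i=\sum_ja_{ij}$ and always assume consistency, $\sum_ib_i=1$.

**Definition 1:** Let $\lambda_i=\lambda(t+c_ih)$ and $\Gamma_i=\Gamma(t+c_ih)$. A *step* of size $h$ from $(t,x,v)$ with stage gradients $G_1,\dots,G_s$ is given by

$$\begin{aligned}X_i&=x+h\sum_ja_{ij}(V_j-\lambda_jG_j),&V_i&=v-h\sum_ja_{ij}(\Gamma_jV_j+\lambda_jG_j),\\x_+&=x+h\sum_ib_i(V_i-\lambda_iG_i),&v_+&=v-h\sum_ib_i(\Gamma_iV_i+\lambda_iG_i).\end{aligned}\tag{7}$$

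Its look-ahead points are $U_i=X_i+V_i-\lambda_iG_i$. The step is *exact* if $G_i\in\partial f(U_i)$ for all $i$.

An exact step is the usual Runge-Kutta step for (5). For $t\ge t_0-1$, the field $\Phi$ is Lipschitz in $(x,v)$ with an absolute constant. By Banach's fixed-point theorem, the exact step exists and is unique for all $h$ below a threshold that depends only on the tableau.

**Assumption 2:** $b_i>0$ for $i=1,\dots,s$.

This holds for the Gauss, Radau and Lobatto methods of every order, and for every irreducible algebraically stable method [22, Section IV.12]. It also holds for the explicit Euler method and the classical fourth-order method. For a stage vector $W=(W_1,\dots,W_s)$ we write $|W|^2=\sum_ib_i\|W_i\|^2$.

### C. INEXACT STAGES

We allow a relative error in the stage equations, in the manner of Monteiro and Svaiter [21].

**Definition 3:** Under Assumption 2, a step is *admissible* if there are $\varepsilon_i\ge0$ with $\sum_ib_i\varepsilon_i\le\frac14\lambda(t)|G|^2$ such that

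$$f(y)\ge f(U_i)+\langle G_i,y-U_i\rangle+\tfrac\mu4\|y-U_i\|^2-\varepsilon_i\qquad\text{for all }y\text{ and }i.\tag{8}$$

Exact steps are admissible with $\varepsilon_i=0$. For small $h$, the linear equations (7) determine $U=U(G)$. For differentiable $f$, a *$k$-sweep step* uses $G=G^{(k)}$, where

$$G^{(0)}=0,\qquad G_i^{(j)}=\nabla f\big(U_i(G^{(j-1)})\big).\tag{9}$$

It costs at most $ks$ gradient evaluations.

## III. CONVERGENCE ANALYSIS

We analyze the following algorithm, in which the threshold $h_0>0$ depends only on the tableau.

**Algorithm 1** Runge-Kutta discretization of (4)

1. Choose $p\ge2$, $\eta>0$, $0<h\le h_0$ and $x_0\in\mathbb R^d$. Set $v_0=0$ and $t_n=3p+nh$.
2. For $n=0,\dots,N-1$, obtain $(x_{n+1},v_{n+1})$ by an admissible step from $(t_n,x_n,v_n)$.
3. Return $x_N$.

In Sections III and IV, the constants $C,C_1,C_2,C_3$ and those implicit in $O(\cdot)$ depend only on the tableau. In particular, they do not depend on $f,d,\mu,\eta,p,t$ or $h$. We decrease $h_0\le1$ finitely many times, each time in terms of the tableau alone. In the proofs we translate so that $x^*=0$ and write $F=f-f(x^*)$. We also put

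$$r=\alpha-\frac{p-2}t,\qquad\hat\alpha=\frac{\alpha(1+2\alpha)}{1+\alpha},\qquad\Lambda=(1+\alpha)\lambda.$$

The Lyapunov function involves an auxiliary point $\xi$:

$$\begin{aligned}Q&=\tfrac12\|v\|^2+\alpha\langle x,v\rangle+\alpha^2\|x\|^2,\\E&=\Lambda F(\xi)+Q+\|x-\xi\|^2,\qquad\mathscr E=E/\lambda.\end{aligned}\tag{10}$$

This point is used only in the analysis. It starts at $\xi_0=x_0$ and is updated by

$$\xi_+=\xi+\sum_iw_i(U_i-\xi),\qquad w_i=\frac{hb_i}{1+c_ih}.\tag{11}$$

**Remark 4:** For $\mu=0$, $Q$ is a rescaling of the quadratic part of the Lyapunov function in [7]. The new element is (11). The point $U_i$ lies about $(1+c_ih)v$ ahead of $x$. Convexity with weight $w_i$ therefore produces the term $hb_i\langle G_i,v\rangle$, which cancels the corresponding change in $Q$. No two stage gradients ever have to be compared.

We begin with the continuous system. For $P\in\mathbb R^d$, let $\mathcal D_PQ$ denote the derivative of $Q(t,x,v)$ in the direction $(1,\,v-P,\,-\Gamma v-P)$. Set

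$$B(P)=(1+\alpha)\langle P,v+\hat\alpha x\rangle+\tfrac\alpha4\|v\|^2-5\alpha\sigma^2\|x\|^2.$$

**Lemma 5:** For $t\ge t_0$ and all $x,v,P$,

$$\mathcal D_PQ\le-rQ-B(P).\tag{12}$$

Along a solution of (4), with $\xi=x$, we have $\dot{\mathscr E}\le-\alpha\mathscr E$ almost everywhere.

*Proof:* Let $\chi_1=\dot\alpha+\alpha/t$ and $\chi_2=\alpha(\alpha-p/t)$. Differentiation gives

$$\begin{aligned}\mathcal D_PQ+rQ={}&-(1+\alpha)\langle P,v+\hat\alpha x\rangle-\Big(\frac\alpha2+\frac p{2t}\Big)\|v\|^2\\&+(\chi_1+\chi_2)\langle x,v\rangle+\alpha(2\chi_1+\chi_2)\|x\|^2.\end{aligned}$$

By (3), $\alpha\chi_1=\frac12(\sigma^2)'+\sigma^2/t$. Lemma 10 below shows that this lies between $0$ and $p\sigma^2/(2t)$, so $0\le\chi_1\le\sigma^2/2$. Also $0\le\chi_2\le\alpha^2-p^2/t^2=\sigma^2$. Since $\sigma\le\alpha$, the last two terms in the display are at most

$$\tfrac32\alpha\sigma\|x\|\|v\|+2\alpha\sigma^2\|x\|^2\le\tfrac\alpha4\|v\|^2+\tfrac{17}4\alpha\sigma^2\|x\|^2.$$

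This proves (12).

Along a solution, put $P=\lambda g$ and $u=x+v-P$. Since $\dot x=u-x$, convexity gives $\frac d{dt}F(x)\le F(u)-F(x)$ almost everywhere. We test the subgradient inequality at $u$ against $x$ and $0$, with weights $1-\hat\alpha$ and $\hat\alpha$:

$$F(u)\le(1-\hat\alpha)F(x)+\langle g,v-P+\hat\alpha x\rangle-\tfrac12\hat\alpha\mu\|u\|^2.$$

By Lemma 10, $\dot\Lambda\le(\hat\alpha-r)\Lambda$ and $100\sigma^2\le\min\{1,\mu\lambda\}$. Together with $\|x\|^2\le3(\|u\|^2+\|v\|^2+\|P\|^2)$, these bounds give $\frac d{dt}(\Lambda F(x))\le-r\Lambda F(x)+B(P)$. Adding (12) yields $\dot E\le-rE$. The claim follows because $r+\dot\lambda/\lambda=\alpha$. ∎

The next result shows that one step reproduces this decay up to $O(h^2\alpha^2)$. The factor $\alpha^2$ is what allows a step size independent of $\mu$ and $N$.

**Proposition 6:** Let Assumption 2 hold, and let $t\ge t_0$ and $0<h\le h_0$. For every $(x,v,\xi)$ and every admissible step from $(t,x,v)$,

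$$\mathscr E_+\le(1-h\alpha+C_1h^2\alpha^2)\,\mathscr E,\tag{13}$$

$$\sum_ib_iF(U_i)+\lambda|G|^2\le C_2\,\mathscr E.\tag{14}$$

Here $\alpha$ and $\lambda$ are evaluated at $t$, and $\mathscr E_+$ is evaluated at $(t+h,x_+,v_+,\xi_+)$.

*Proof:* Introduce the notation

$$P_i=\lambda G_i,\quad\bar P=\sum_ib_iP_i,\quad\delta=x-\xi,\quad S^2=|P|^2+\|\delta\|^2+\alpha^2E.\tag{15}$$

Lemmas 12 and 13 in Section IV give (14) and the three estimates

$$Q_+\le(1-hr)Q-hB(\bar P)+O(h^2S^2),\tag{16}$$

$$\|\delta_+\|^2\le(1-2h)\|\delta\|^2+O(h^2S^2),\tag{17}$$

$$\Lambda_+F(\xi_+)\le(1-hr)\Lambda F(\xi)+h\Big(B(\bar P)-\tfrac18|P|^2+\tfrac34\|\delta\|^2\Big)+O(h^2S^2).\tag{18}$$

The terms $B(\bar P)$ cancel in the sum. Since $r\le\frac12$, we obtain

$$E_+\le(1-hr)E-\tfrac h8\big(|P|^2+\|\delta\|^2\big)+Ch^2\big(|P|^2+\|\delta\|^2+\alpha^2E\big).$$

For $Ch\le\frac18$, this gives $E_+\le(1-hr+Ch^2\alpha^2)E$. Multiplying by $\lambda/\lambda_+=1-h(p-2)/t+O(h^2\alpha^2)$ proves (13). ∎

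**Theorem 7:** For every Runge-Kutta method with positive weights there are $h_0,C>0$, depending only on its tableau, with the following property. For all $p\ge2$, $\eta>0$, $0<h\le h_0$, $x_0\in\mathbb R^d$ and $N\ge0$, Algorithm 1 satisfies

$$f(x_N)-f(x^*)\le Ce^p\,\Delta\,\Big(1+\frac{hN}{3p}\Big)^{-p}\exp\Big(-\frac h3\sum_{n=0}^{N-1}\sigma(t_n)\Big),\tag{19}$$

where $\Delta=f(x_0)-f(x^*)+\|x_0-x^*\|^2/\eta$.

In particular, if $\nabla f$ is $L$-Lipschitz and $\eta=1/(16L)$, then for $N\ge1$,

$$f(x_N)-f(x^*)\le C\Big(\frac{3ep}h\Big)^pL\|x_0-x^*\|^2\Big(1-\frac h{250}\sqrt{\frac\mu L}\Big)^NN^{-p}.\tag{20}$$

*Proof:* Write $\alpha_n=\alpha(t_n)$, $\sigma_n=\sigma(t_n)$ and $\Pi_N=\prod_{n<N}(1-h\alpha_n+C_1h^2\alpha_n^2)$. By (13), $\mathscr E_n\le\mathscr E_0\Pi_n$. Since $\alpha_n\le\frac12$, we also have $F(x_0)\le\mathscr E_0\le\frac32\Delta$ and $\Pi_{n+1}\ge(1-h/2)\Pi_n$.

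We first pass from $\mathscr E_n$ to $F(x_n)$. Let $\mathbf 1=(1,\dots,1)^T$. Equation (7) reads $X=\mathbf 1x+hA(U-X)$ and $x_+=x+hb^T(U-X)$. Thus

$$x_+=x+\sum_i\omega_i(U_i-x),\qquad\omega^T=hb^T(I+hA)^{-1}.$$

Since $\omega_i=hb_i+O(h^2)$, we may assume $0\le\omega_i\le2hb_i$ and $\frac34h\le\sum_i\omega_i\le1$. Jensen's inequality and (14) give

$$F(x_{n+1})\le(1-\tfrac34h)F(x_n)+2C_2h\,\mathscr E_0\Pi_n.$$

By induction, $F(x_n)\le\max\{1,8C_2\}\,\mathscr E_0\Pi_n$.

It remains to bound $\Pi_N$. If $\sigma_nt_n\ge4p/3$, squaring shows that $\alpha_n\ge p/t_n+\sigma_n/2$. The other indices $n<N$ satisfy $\alpha_n\ge p/t_n$. Because $\sigma$ is nondecreasing, these indices, if there are any, form an initial segment $0,\dots,m$. On that segment $h\sum_{n\le m}\sigma_n\le t_m\sigma_m<4p/3$. Therefore

$$h\sum_{n<N}\alpha_n\ge p\log\frac{t_N}{t_0}+\frac h2\sum_{n<N}\sigma_n-\frac{2p}3.$$

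Next, $\sigma_n\le\frac1{10}$ and $h\sum_nt_n^{-2}\le h/t_0^2+1/t_0$ give

$$h\sum_{n<N}\alpha_n^2\le\frac19+\frac p3+\frac h{10}\sum_{n<N}\sigma_n.$$

For $C_1h\le1$, it follows that

$$\sum_{n<N}(h\alpha_n-C_1h^2\alpha_n^2)\ge p\log\frac{t_N}{t_0}+\frac{2h}5\sum_{n<N}\sigma_n-p-1.\tag{21}$$

The inequality $1-y\le e^{-y}$ now proves (19).

In the smooth case, $\Delta\le17L\|x_0-x^*\|^2$ and $\sigma_n\ge\frac1{10}\sqrt{\mu/(17L)}$. Hence $\sigma_n/3\ge\sqrt{\mu/L}/125$. Since $e^{-y}\le1-y/2$ on $[0,1]$, (20) follows. ∎

**Corollary 8:** Let Assumption 2 hold and let $\nabla f$ be $L$-Lipschitz. Take $p=2$, $\eta=1/(16L)$ and $h=h_0$, and use $k$-sweep steps with any fixed $k\ge1$. Then, after at most $ksN$ gradient evaluations,

$$f(x_N)-f(x^*)\le\frac{CL\|x_0-x^*\|^2}{N^2}\Big(1-\frac{h_0}{250}\sqrt{\frac\mu L}\Big)^N.$$

*Proof:* These steps are admissible by Lemma 14, so (20) applies. ∎

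Neither the exponent $2$ at $\mu=0$ nor the order $\sqrt{\mu/L}$ can be improved by a dimension-independent gradient method [3, Theorems 2.1.7 and 2.1.13]. For $p>2$ and $\mu>0$, (19) is eventually stronger than (20). Indeed $\sigma(t)\to\frac1{10}$, so the asymptotic factor per step is at most $e^{-h/30}$, whatever the condition number.

Some A-stable methods violate Assumption 2. They are covered at a smaller step size.

**Corollary 9:** Let $\mu>0$. For every consistent Runge-Kutta method there is $h_1>0$, depending only on its tableau, with the following property. If exact steps are used from $(t_0,x_0,0)$ with $0<h\le h_1\sigma(t_0)$, then (19) holds with $x_N$ replaced by $u_N=\operatorname{prox}_{\lambda(t_N)f}(x_N+v_N)$.

*Proof:* Put $\xi_0=x_0$ and $\xi_{n+1}=(1-h)\xi_n+hu_n$. This is the update (11) for an exact explicit Euler step from $(t_n,x_n,v_n)$, to which Proposition 6 applies. By (14), $F(u_n)=O(\mathscr E_n)$ and $\mathcal P(t_n,x_n+v_n)=O(\sqrt{E_n})$. Hence $K_0:=\Phi(t_n,x_n,v_n)=O(\sqrt{E_n})$.

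By (6), Lemma 10 and the Lipschitz bound on $\Phi$, the stage slopes $K_i$ of the given method satisfy

$$\|K_i-K_0\|\le Ch\Big(\max_j\|K_j\|+\sqrt{E_n}\Big).$$

Thus $K_i-K_0=O(h\sqrt{E_n})$, and the new state differs from the Euler state by $O(h^2\sqrt{E_n})$. The point $\xi_{n+1}$ is the same for both, and $E-\Lambda F(\xi)$ is a fixed positive definite form in $(v,\alpha x,x-\xi)$. Therefore

$$\mathscr E_{n+1}\le(1-h\alpha_n+C_1h^2\alpha_n^2+C_3h^2)\,\mathscr E_n.$$

Choose $h_1\le1/(15C_3)$, so that $C_3h^2\le h\sigma_n/15$. The claim follows from (21), since $\frac25-\frac1{15}=\frac13$. ∎

For example, $\eta=(\mu L)^{-1/2}$ and $h=h_1\sigma(t_0)$ give the rate $O((1-c\sqrt{\mu/L})^NN^{-p})$ for every consistent method. In this case the prefactor depends on $L/\mu$, and the steps require proximal evaluations.

## IV. BOUNDS ON THE DISCRETIZATION ERROR

This section supplies the estimates used above. We keep the notation (15). From Lemma 11 on, Assumption 2 holds, $t\ge t_0$ and $0<h\le h_0$, with $h_0\max_i|c_i|\le1$.

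**Lemma 10:** For $t\ge t_0-1$,

$$0<r\le\alpha\le\tfrac12,\qquad\alpha\le\hat\alpha\le\tfrac43\alpha,\qquad100\sigma^2\le\min\{1,\mu\lambda\},\qquad0\le(\sigma^2)'\le\tfrac{p-2}t\sigma^2,$$

$$|\dot\alpha|\le\tfrac12\alpha^2,\quad|\ddot\alpha|\le\alpha^3,\quad|\dot\lambda|\le\alpha\lambda,\quad|\ddot\lambda|\le\alpha^2\lambda,\quad\Gamma\le3\alpha,\quad|\dot\Gamma|\le2\alpha^2,$$

and $\dot\Lambda\le(\hat\alpha-r)\Lambda$. For $t\ge t_0$, the values of $\alpha$ and $\lambda$ on $[t-1,t+1]$ are within a factor $2$ of their values at $t$. For such $t$ and $0<h\le1$,

$$\Lambda_+/\Lambda=1+O(h\alpha),\qquad\Lambda_+/\Lambda\le1+h(\hat\alpha-r)+O(h^2\alpha^2).\tag{22}$$

*Proof:* We have $p/t\le\min\{\alpha,\frac25\}$ and $\sigma^2=\phi/100$, where $\phi=\mu\lambda/(1+\mu\lambda)$. Differentiation gives $\dot\phi=\frac{p-2}t\phi(1-\phi)$ and $|\ddot\phi|\le p^2\phi/t^2$. This yields the first line of the lemma, and also

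$$|(\alpha^2)'|\le\alpha^3,\qquad|(\alpha^2)''|\le\tfrac32\alpha^4.$$

The bounds on $\dot\alpha$ and $\ddot\alpha$ follow. Those on $\lambda$ and $\Gamma$ then follow from (3). Moreover,

$$\frac{\dot\Lambda}\Lambda=\frac{p-2}t+\frac{\dot\alpha}{1+\alpha}\le\frac{p-2}t+\frac{\alpha^2}{1+\alpha}=\hat\alpha-r.$$

The logarithmic derivatives of $\alpha$ and $\lambda$ have modulus at most $\frac12$, which gives the factor $2$. Finally, $\dot\Lambda=O(\alpha\Lambda)$ and $\ddot\Lambda=O(\alpha^2\Lambda)$, so Taylor's theorem gives (22). ∎

**Lemma 11:** Put $D=|P|+\alpha\|v\|$, so that $D=O(S)$. For arbitrary stage gradients $G$,

$$U_i=x+(1+c_ih)v-P_i+O(hD),\tag{23}$$

$$x_+=x+h(v-\bar P)+O(h^2D),\qquad v_+=v-h(\Gamma v+\bar P)+O(h^2\alpha D),\tag{24}$$

$$w_i(U_i-x)=hb_i(v-P_i)+O(h^2D),\tag{25}$$

$$\|x\|^2\le4\big(|U|^2+\|v\|^2+|P|^2\big).\tag{26}$$

*Proof:* Assumption 2 gives $\|P_i\|=O(|P|)$. By Lemma 10, $\lambda_iG_i=P_i+O(h\alpha|P|)$ and $\Gamma_i=\Gamma+O(h\alpha^2)$. The equation for $V_i$ can be written as

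$$V_i-v=-h\sum_ja_{ij}\big(\Gamma_j(V_j-v)+\Gamma_jv+\lambda_jG_j\big).$$

For small $h$ it has a unique solution, and $V_i-v=O(hD)$. Hence

$$V_i-\lambda_iG_i=v-P_i+O(hD),\qquad\Gamma_iV_i+\lambda_iG_i=\Gamma v+P_i+O(h\alpha D).$$

Substitution into (7) gives $X_i=x+c_ihv+O(hD)$, and then (23) and (24). Equation (25) follows from (23) and the definition of $w_i$.

Solving (23) for $x$ and taking the norm $|\cdot|$ gives $\|x\|\le|U|+(1+O(h))(\|v\|+|P|)$. This implies (26) for small $h$. ∎

**Lemma 12:** Estimates (16) and (17) hold.

*Proof:* With $z=\alpha x$, we have $Q=\frac12\|v\|^2+\langle v,z\rangle+\|z\|^2$, a fixed positive definite form. Put

$$v'=-\Gamma v-\bar P,\qquad z'=(\dot\alpha/\alpha)z+\alpha(v-\bar P).$$

Both vectors are $O(S)$, and the derivative of the form in the direction $(v',z')$ is $\mathcal D_{\bar P}Q$. By (24) and $\alpha_+=\alpha+h\dot\alpha+O(h^2\alpha^3)$,

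$$(v_+,\alpha_+x_+)=(v,z)+h(v',z')+O(h^2\alpha S).$$

Expanding the form gives $Q_+=Q+h\mathcal D_{\bar P}Q+O(h^2\alpha S\sqrt Q+h^2S^2)$. Since $\alpha\sqrt Q\le S$, (12) yields (16).

Next, (11), (24), (25) and $\sum_iw_i=h+O(h^2)$ give

$$\delta_+=\Big(1-\sum_iw_i\Big)\delta+(x_+-x)-\sum_iw_i(U_i-x)=(1-h)\delta+O(h^2S).$$

Squaring proves (17). ∎

**Lemma 13:** For an admissible step, estimates (18) and (14) hold.

*Proof:* Put $\theta_i=w_i-h\hat\alpha b_i$. Since $\hat\alpha\le\frac23$, for small $h$ we have $0\le\theta_i\le w_i$ and $\sum_iw_i\le1$. Apply (8) at $y=\xi$ with weight $\theta_i$, and at $y=0$ with weight $h\hat\alpha b_i$. This gives

$$w_iF(U_i)\le\theta_iF(\xi)+\big\langle G_i,\ w_i(U_i-x)+\theta_i\delta+h\hat\alpha b_ix\big\rangle-\tfrac\mu4h\hat\alpha b_i\|U_i\|^2+w_i\varepsilon_i.$$

By Jensen's inequality, $F(\xi_+)\le(1-\sum_iw_i)F(\xi)+\sum_iw_iF(U_i)$. We multiply by $\lambda$ and use (25), $w_i=hb_i(1+O(h))$ and $\lambda\sum_ib_i\varepsilon_i\le\frac14|P|^2$. The result is

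$$\begin{aligned}\lambda F(\xi_+)\le{}&(1-h\hat\alpha)\lambda F(\xi)+O(h^2S^2)\\&+h\Big(\langle\bar P,v+\hat\alpha x\rangle-\tfrac34|P|^2+|P|\|\delta\|-\tfrac14\hat\alpha\mu\lambda|U|^2\Big).\end{aligned}\tag{27}$$

Young's inequality gives

$$(1+\alpha)\big(-\tfrac34|P|^2+|P|\|\delta\|\big)\le-\tfrac14|P|^2+\tfrac34\|\delta\|^2.$$

Lemma 10 and (26) give

$$\tfrac14(1+\alpha)\hat\alpha\mu\lambda|U|^2\ge20\alpha\sigma^2|U|^2\ge5\alpha\sigma^2\|x\|^2-\tfrac\alpha4\|v\|^2-\tfrac18|P|^2.$$

Multiplying (27) by $1+\alpha$, we therefore obtain

$$\Lambda F(\xi_+)\le(1-h\hat\alpha)\Lambda F(\xi)+hT+O(h^2S^2),\qquad T=B(\bar P)-\tfrac18|P|^2+\tfrac34\|\delta\|^2.$$

Since $\sigma\le\alpha$, we have $B(\bar P)=O(|P|\sqrt Q+\alpha Q)$, and so $\alpha|T|=O(S^2)$. Also $\alpha^2\Lambda F(\xi)\le S^2$. Multiplying by $\Lambda_+/\Lambda$ and using (22) now proves (18).

For (14), apply (8) at $y=\xi$ with weights $\lambda b_i$ and use (23). For small $h$,

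$$\lambda\sum_ib_iF(U_i)\le\lambda F(\xi)-\tfrac12|P|^2+C|P|(\|v\|+\|\delta\|)\le O(E)-\tfrac14|P|^2.$$

Dividing by $\lambda$ and using $F\ge0$ completes the proof. ∎

**Lemma 14:** If $p=2$, $\nabla f$ is $L$-Lipschitz and $\eta=1/(16L)$, then every $k$-sweep step with $k\ge1$ is admissible.

*Proof:* Here $\lambda\equiv\eta$. The map $G\mapsto U(G)$ is affine, and its linear part is obtained by setting $x=v=0$. Thus (23) gives $|U(G)-U(G')|\le2\eta|G-G'|$, so (9) is a contraction with factor $\frac18$. It follows that

$$|G^{(k)}-G^{(k-1)}|\le8^{1-k}|G^{(1)}|,\qquad|G^{(k)}|\ge\tfrac67|G^{(1)}|.$$

Hence $|G^{(k)}-G^{(k-1)}|\le|G^{(k)}|$ for $k\ge2$. The same holds, with equality, for $k=1$.

Write $G=G^{(k)}$, $U=U(G)$ and $\tilde U=U(G^{(k-1)})$. Then $G_i=\nabla f(\tilde U_i)$ and $|U-\tilde U|\le2\eta|G|$. Strong convexity and smoothness at $\tilde U_i$ give

$$f(y)\ge f(U_i)+\langle G_i,y-U_i\rangle+\tfrac\mu2\|y-\tilde U_i\|^2-\tfrac L2\|U_i-\tilde U_i\|^2.$$

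Now $\|y-\tilde U_i\|^2\ge\frac12\|y-U_i\|^2-\|U_i-\tilde U_i\|^2$ and $\mu\le L$. So (8) holds with $\varepsilon_i=L\|U_i-\tilde U_i\|^2$. Finally, $\sum_ib_i\varepsilon_i\le4L\eta^2|G|^2=\frac\eta4|G|^2$. ∎

## V. EXAMPLES FOR THE UNMODIFIED ODE

We now apply a Runge-Kutta method with constant step $h$ directly to (2), in the variables $x$ and $v=dx/d\tau$, with $v_0=0$. This is the algorithm of [1]. Let $R(z)=1+zb^T(I-zA)^{-1}\mathbf 1$ be the stability function.

### A. THE CASE p = 2

**Proposition 15:** Let $p=2$, $f(x)=x^2/2$ on $\mathbb R$ and $x_0\ne0$. For every consistent method and all sufficiently small $h$,

$$\limsup_{N\to\infty}f(x_N)^{1/N}=|R(2ih)|^2\ge1-Ch^2,$$

where $C$ depends only on the tableau.

*Proof:* For $y=(2x,v)$ the ODE is $y'=J(\tau)y$, where

$$J(\tau)=\begin{pmatrix}0&2\\-2&-5/\tau\end{pmatrix}.$$

Hence $y_{n+1}=T_ny_n$, with $T_n=I+O(h)$ uniformly in $n$. In particular $y_n\ne0$ for all $n$.

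The matrices $T_n$ converge to $R(hJ(\infty))$, which is $|R(2ih)|$ times a rotation. Therefore $\|y_N\|^{1/N}\to|R(2ih)|$. The upper right entry of the limit is $2h+O(h^2)\ne0$. So, for large $n$, $\|y_n\|$ is at most a constant multiple of $|x_n|+|x_{n+1}|$. This proves the equality. The inequality follows from $R(z)=1+z+O(z^2)$. ∎

This objective has $\mu=1$ and is $L$-smooth for every $L\ge1$. Thus no Runge-Kutta method on (2) with $p=2$ and $h=O(L^{-1/2})$ achieves a factor better than $1-O(\mu/L)$.

The step prescribed in [1, Theorem 21] is at most $1/L$. Its factor is therefore at least $1-C/L^2$, which contradicts the stated factor $1-\tilde C_{p,q}/L$ for large $L$. The gap in the argument is in [1, Proposition 19], where a decay rate proportional to $1/(t+1)$ is used at its initial value for all steps.

The example meets the normalization $\mathscr E_0=L$ of [1] when it starts at $\tau=1$ with $x_0=\sqrt L/2$. The gradient bound assumed in [1] cannot hold globally for a strongly convex function, so it must be read locally. Here it holds on $[-L,L]$. For algebraically stable methods, $\|y_n\|$ is nonincreasing, so the iterates stay in that interval.

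### B. THE CASE p > 2

For $p>2$ the ODE becomes increasingly stiff. The usual stiff-limit argument [22, Chapter VI] shows that the linear factor is governed by $R(\infty)$ rather than by $\mu/L$.

**Proposition 16:** Let $p>2$ and $h>0$, let $A$ be invertible, and let $f$ be differentiable with $\mu>0$. Every sequence satisfying the Runge-Kutta equations for (2) obeys

$$\limsup_{N\to\infty}\|x_N-x^*\|^{1/N}\le|R(\infty)|.$$

For $f(x)=\mu x^2/2$, equality holds if $b^TA^{-2}\mathbf 1\ne0$ and $(x_n,v_n)\ne0$ for all $n$.

*Proof:* Take $x^*=0$. Put $\rho=R(\infty)=1-b^TA^{-1}\mathbf 1$, $\nu=b^TA^{-2}\mathbf 1$, $y=(x,v)$ and $m_n=p^2\tau_n^{p-2}$. In this proof, asymptotic notation refers to $n\to\infty$ with all else fixed.

The stage equations give $V=h^{-1}A^{-1}(X-\mathbf 1x)$ and

$$(1+o(1))\,m_n\nabla f(X_i)=h^{-1}\big[A^{-1}(\mathbf 1v-V)\big]_i+o(1)V_i.\tag{28}$$

Since $\|\nabla f(X_i)\|\ge\mu\|X_i\|$ and $m_n\to\infty$, we get $X_i=O(\|y\|/m_n)$. Consequently

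$$x_+=\rho x+b^TA^{-1}X=\rho x+o(\|y\|),\qquad v_+=\rho v-\frac\nu hx+o(\|y\|).$$

In the norm $\|y\|_\epsilon=\|x\|+\epsilon\|v\|$, this gives $\|y_+-\rho y\|_\epsilon\le(\epsilon|\nu|/h+o(1))\|y\|_\epsilon$. Since $\epsilon>0$ is arbitrary, the upper bound follows. If $y_n$ never vanishes, it also follows that $\|y_N\|^{1/N}\to|\rho|$.

For the quadratic, (28) gives $x_+=\frac{\nu+o(1)}{h\mu m_n}v+O(|x|)$. If $\nu\ne0$, then $|v_n|=O(m_n(|x_n|+|x_{n+1}|))$. Since $m_n$ grows only polynomially, equality follows. ∎

The Radau IIA methods have $R(\infty)=0$, so their iterates converge superlinearly whenever they are defined. The A-stable implicit midpoint rule has $\rho=-1$ and $\nu=4$. On the quadratic, its step matrix is $(I-\frac h2J)^{-1}(I+\frac h2J)$, where $J$ is the system matrix at the midpoint. This is invertible for $h(2p+1)\le2$, because $\det J>0$ and $|\operatorname{tr}J|\le2p+1$.

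Propositions 15 and 16 thus show that, for small $h$, the midpoint rule has no linear rate on (2) for any $p\ge2$. On (4), the same rule satisfies (20).

## VI. CONCLUSION AND DISCUSSION

On the look-ahead ODE (4), every Runge-Kutta method with positive weights converges globally at the rate $O((1-c\sqrt{\mu/L})^NN^{-p})$, with no assumption on higher derivatives. For $p=2$ this gives the optimal order of gradient complexity for integrators of any order. For the original ODE, even the rate with $\mu/L$ stated in [1] fails.

The results have two limits. First, for $p>2$ or nonsmooth $f$, the bounds count implicit steps, whose cost in gradient evaluations need not stay bounded. Second, the constants are not optimized, and we do not claim a better constant per gradient than Nesterov's method. It remains open to find the largest admissible step for the Gauss and Radau families, and to decide whether Corollary 8 extends to methods with negative weights.
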